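# A CHANCE CONSTRAINT PROGRAMMING PROBLEM WITH A PRICED PROBABILITY LEVEL AND LOG-CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the minimization of $f-\lambda\alpha$, where $\alpha$ is the probability that a random linear cost stays within a budget $f$ not below its mean. The cost vector may have any log-concave density, symmetric or not. After $f$ and $\alpha$ are optimized, the risk part of the objective is shown to be quasiconvex on the decisions whose standard deviation is at most $\lambda/16$. On these decisions the problem reduces to a one-parameter family of convex programs, which gives a polynomial randomized scheme for additive approximation. With any fixed $\alpha$, the corresponding approximation problem is NP-hard. Sufficient conditions for global optimality are also derived when expected costs are nonnegative.

## 1. Introduction

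Kataoka [9] minimized a budget $f$ which a normally distributed cost $c'x$ must meet with a given probability $\alpha$. Ishii, Nishida and Nanbu [8] made $\alpha$ a decision variable and minimized $f-\lambda\alpha$ for a given price $\lambda$. Their method solves Kataoka's problem parametrically in $\alpha$, and so depends on the convexity of that problem. They obtained a necessary condition for optimality and pointed out that no useful sufficient condition was available. Variable levels have since been treated by mixed integer programming for finite distributions [4].

Convexity at a fixed level $\alpha\ge1/2$ extends to symmetric log-concave distributions [10, 12] and to some symmetric distributions with heavy tails [2, 3]. Convexity at high levels has also been studied for separable constraints and for particular families of distributions [6, 7, 14, 16]. For general log-concave costs, however, the fixed-level problem is NP-hard at every level, as we show in Theorem 6. The method of [8] therefore cannot be carried over, and one might expect a controllable level to make matters worse.

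This paper asks whether pricing the level can instead restore convexity, and shows that it can. After $f$ and $\alpha$ are optimized, the objective is, up to a constant, the expected cost plus a risk charge $h(x)$. Our main result (Theorem 2) is that **for every log-concave density, in every dimension, $h$ is quasiconvex on the set where the standard deviation of $c'x$ is at most $\lambda/16$**. No symmetry, smoothness or independence is needed. For normal costs, this set consists of the decisions whose best level is at least about $0.973$. The number 16 cannot be replaced by 7.

Section 2 states the problem. Section 3 introduces subproblems which fix the risk charge rather than the level, and proves their convexity. Section 4 solves them from samples. Section 5 gives the hardness results and, for nonnegative expected costs, sufficient conditions for optimality. The condition for the normal model of [8] has a best possible threshold. Section 6 gives the approximation scheme, Section 7 contains two examples, and Section 8 lists what remains open.

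## 2. Problem Formulation

Let $S\subset\mathbb R^n$ be a nonempty polyhedron and let $\lambda>0$. Let $c$ be a random vector with a log-concave density, mean $\bar c$ and covariance matrix $V$. Put $\sigma(x)=\sqrt{x'Vx}$. Our problem is

$$\mathrm P:\quad\text{Minimize } f-\lambda\alpha\quad\text{subject to }\ \mathrm{Prob}\{c'x\le f\}\ge\alpha,\quad f\ge\bar c'x,\quad x\in S.$$

For normal $c$, the restriction $f\ge\bar c'x$ corresponds to $\alpha\ge1/2$, the closure of the range used in [8].

Put $\xi=c-\bar c$ and $s=f-\bar c'x$, and define

$$H(x,s)=\mathrm{Prob}\{\xi'x>s\},\qquad h(x)=\min_{s\ge0}\{s+\lambda H(x,s)\}.\tag{2.1}$$

The best $\alpha$ is $1-H(x,s)$. Hence, apart from the additive constant $-\lambda$, problem P is equivalent to

$$\mathrm P':\quad\text{Minimize } g(x)=\bar c'x+h(x)\quad\text{subject to } x\in S.$$

We write

$$B=\{x\mid16\sigma(x)\le\lambda\},\qquad S_0=S\cap B,$$

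and assume $S_0\ne\emptyset$ whenever we optimize over it. If $S$ is bounded, then $S_0=S$ for all large prices.

Three known facts will be used.

**(F1)** Integrating out variables of a log-concave function gives a log-concave function. In particular, marginals and convolutions of log-concave densities are log-concave [13].

**(F2)** A real random variable with a log-concave density and standard deviation $\sigma$ exceeds its mean with probability at least $1/e$. Its density is at most $1/\sigma$ [11, Section 5].

**(F3)** A density $P$ with variance $\sigma^2$ satisfies $\int P\log P\ge-\log(\sqrt{2\pi e}\,\sigma)$, since the normal distribution maximizes entropy.

## 3. Subproblems $\mathrm P^\theta$

It is convenient to allow $\xi$ in (2.1) to be any random vector with a log-concave density. Define

$$\delta(\xi)=\inf_{x\ne0}\mathrm{Prob}\{\xi'x\ge0\}.$$

This is the halfspace depth of the origin. By (F2), it is at least $1/e$ when $\xi$ has mean zero. For $0<\theta<\delta(\xi)$, put

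$$N_\theta(x)=\inf\Big\{\frac{s}{\theta-H(x,s)}\ \Big|\ s\ge0,\ H(x,s)<\theta\Big\}.\tag{3.1}$$

The following properties are proved in the Appendix.

**Property (i)** The infimum is attained, and $N_\theta$ is positively homogeneous. Moreover, $h(x)\le\theta\lambda$ if and only if $N_\theta(x)\le\lambda$. The same equivalence holds with strict inequalities.

**(ii)** $h(x)\le\theta\max\{\lambda,N_\theta(x)\}$.

**(iii)** If $\xi$ has mean zero, then $N_\theta(x)\le3\theta^{-3/2}\sigma(x)$ for all $x$, and $h(x)<0.3\lambda$ on $B$.

**(iv)** Let $\hat H$ and $\hat N_\theta$ be defined from another distribution, possibly discrete, with $|\hat H-H|\le\eta<\theta$. If $s_0>0$ and $H(x,s_0)\ge\theta+\eta$, then
$$|1/\hat N_\theta(x)-1/N_\theta(x)|\le\eta/s_0.$$

For $\xi=c-\bar c$ and $0<\theta\le1/3$, we introduce the subproblem

$$\mathrm P^\theta:\quad\text{Minimize } g_\theta(x)=\bar c'x+\theta\max\{\lambda,16\sigma(x),N_\theta(x)\}\quad\text{subject to } x\in S_0.$$

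By (i) and (ii), for $x\in B$ we have

$$g(x)\le g_\theta(x),\qquad\text{and}\qquad g_\theta(x)=\bar c'x+\theta\lambda\quad\text{if } h(x)\le\theta\lambda.\tag{3.2}$$

Together with (iii), this gives $g=\inf_\theta g_\theta$ on $B$. The subproblems thus represent $\mathrm P'$ exactly on $S_0$.

Their convexity rests on an inequality for densities in the plane. Call a density *regular* if it is positive, smooth and log-concave, and if it and all its derivatives decay exponentially.

**Theorem 1.** Let $p(u,z)$ be a regular density, and put $P(z)=\int p(u,z)\,du$. Suppose that $\int u\,p(u,s)\,du=0$. For an arbitrary real $m$, put

$$M(z)=\int(u-m)^2p(u,z)\,du,\qquad\tau=\frac{M'(s)}{M(s)},\qquad\omega=\frac{2mP(s)}{M(s)}.$$

For any $z$ and any interval $J$ of positive length, let

$$w=\int_Jp(u,z)\,du,\qquad\mu=\frac1w\int_Ju\,p(u,z)\,du.$$

Then

$$w\le\frac{e^2}{2}P(s)\exp\{\tau(z-s)+\omega\mu\}.\tag{3.3}$$

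**Proof:** Define

$$A_\pm(z,t)=\int\big(\max\{\pm(u-t),0\}\big)^2p(u,z)\,du.$$

Both integrands are log-concave in $(u,z,t)$, so $A_+$ and $A_-$ are log-concave by (F1). Put

$$a_\pm=A_\pm(s,m),\qquad b_\pm=\int\max\{\pm(u-m),0\}\,p(u,s)\,du,\qquad\tau_\pm=\partial_z\log A_\pm(s,m).$$

Since $\log A_\pm$ lies below its tangent plane at $(s,m)$,

$$A_\pm(z,t)\le a_\pm\exp\Big\{\tau_\pm(z-s)\mp\frac{2b_\pm}{a_\pm}(t-m)\Big\}.$$

Take $t=\mu\mp a_\pm/b_\pm$. Jensen's inequality on $J$ gives $A_\pm(z,t)\ge w(a_\pm/b_\pm)^2$. Therefore

$$w\le\frac{b_\pm^2}{a_\pm}\exp\Big\{2+\tau_\pm(z-s)\mp\frac{2b_\pm}{a_\pm}(\mu-m)\Big\}.\tag{3.4}$$

Write $M=M(s)$ and $P=P(s)$. We have

$$a_++a_-=M,\qquad a_+\tau_++a_-\tau_-=M\tau,\qquad b_+-b_-=-mP.$$

Take the geometric mean of the two bounds (3.4) with weights $a_\pm/M$, and bound the geometric mean of the factors $b_\pm^2/a_\pm$ by their arithmetic mean with the same weights. This gives

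$$w\le\frac{b_+^2+b_-^2}{M}\exp\{2+\tau(z-s)+\omega\mu-\omega m\}.$$

Put $\rho=m^2P/M\ge0$, so that $\omega m=2\rho$. The Cauchy–Schwarz inequality gives $(b_++b_-)^2\le PM$. Hence

$$\frac{b_+^2+b_-^2}{M}\le\frac{PM+m^2P^2}{2M}=\frac P2(1+\rho).$$

Since $(1+\rho)e^{-2\rho}\le1$, (3.3) follows. □

**Theorem 2.** Let $\xi$ have a log-concave density on $\mathbb R^n$.

(a) If $\xi$ has mean zero, then $\max\{16\sigma,N_\theta\}$ is convex for every $0<\theta<1/e$. Consequently, every $\mathrm P^\theta$ is a convex program, and $h$ is quasiconvex on $B$.

(b) For any mean, $N_\theta$ is convex whenever $0<\theta<2e^{-3}\delta(\xi)$.

**Proof:** **(Reduction)** The case $n=1$ is clear. Otherwise, it suffices to check convexity on each two-dimensional subspace. The corresponding marginal of $\xi$ is log-concave, has depth at least $\delta(\xi)$, and has mean zero if $\xi$ has. So we may take $n=2$.

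Add to $\xi$ an independent normal vector with mean zero and covariance $\epsilon I$. The new density is regular, because log-concave densities decay exponentially. The mean is unchanged. As $\epsilon\to0$, the covariances converge and the densities converge in $L^1$. Hence the depths converge, and $N_\theta$ converges pointwise by (iv). Pointwise limits preserve convexity, so we may assume that the density is regular.

**(Second derivative)** Fix $x\ne0$, and let $P$ be the density of $\xi'x$. A minimizer $s$ in (3.1) is positive and satisfies

$$H(x,s)+sP(s)=\theta,\qquad N_\theta(x)=1/P(s).\tag{3.5}$$

Since $\theta<H(x,0)$, every positive root of the first equation satisfies $sP(s)<\int_0^sP$. Thus $P(z)>P(s)$ for some $z<s$, and log-concavity gives $P'(s)<0$. The left side of that equation therefore has derivative $sP'(s)<0$ at every positive root. It follows that this root is unique and depends smoothly on $x$. So $N_\theta$ is smooth away from the origin.

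Choose $d$, not parallel to $x$, with $\mathrm E[\xi'd\mid\xi'x=s]=0$. This can be arranged by adding a multiple of $x$ to $d$. The joint density $p$ of $(u,z)=(\xi'd,\xi'x)$ then satisfies the hypothesis of Theorem 1.

Let $s(t)$ be the root belonging to $x+td$, and put $\Lambda(t)=1/N_\theta(x+td)$. Then

$$s(t)\Lambda(t)=\theta-\int_{-\infty}^{\infty}\int_{s(t)-tu}^{\infty}p(u,z)\,dz\,du.$$

Differentiation gives

$$\dot s\Lambda+s\dot\Lambda=\int(\dot s-u)\,p(u,s(t)-tu)\,du.$$

Since $\Lambda(0)=P(s)$, we get $\dot\Lambda(0)=0$. Differentiate again at $t=0$, and take $m=\dot s(0)$ in Theorem 1. The terms containing $\ddot s$ cancel, leaving $s\ddot\Lambda(0)=M'(s)$. Therefore

$$\frac{d^2}{dt^2}N_\theta(x+td)\Big|_{t=0}=-\frac{N_\theta(x)^2M(s)}{s}\,\tau.$$

By homogeneity, $x$ lies in the kernel of the Hessian of $N_\theta$ at $x$. This Hessian is therefore positive semidefinite whenever $\tau\le0$.

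**(Part (a))** Use (3.3) with $J=\mathbb R$, so that $w=P(z)$ and $\mu=\mathrm E[u\mid z]$. Take logarithms and integrate against $P(z)\,dz$. Both $u$ and $z$ have mean zero, so

$$\int P\log P\le\log\Big(\frac{e^2}{2}P(s)\Big)-\tau s.$$

By (F3) and (3.5),

$$\tau s\le\log\frac{\kappa\,\sigma(x)}{N_\theta(x)},\qquad\kappa=\frac{e^2}{2}\sqrt{2\pi e}<15.3.$$

Thus $N_\theta$ is locally convex on the open set where $N_\theta>\kappa\sigma$.

Near a nonzero point with $N_\theta\ge16\sigma$, the function $\max\{16\sigma,N_\theta\}$ is therefore a maximum of two convex functions. Near any other nonzero point it equals $16\sigma$. It is convex on every segment missing the origin, and by continuity it is convex everywhere.

For $0<\theta<1/e$, Property (i) gives

$$\{x\in B\mid h(x)\le\theta\lambda\}=\{x\mid\max\{16\sigma(x),N_\theta(x)\}\le\lambda\},$$

which is convex. By (iii), the remaining sublevel sets of $h$ in $B$ are $B$, $\{0\}$ and the empty set.

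**(Part (b))** Suppose that $\tau>0$. The set

$$\{(u,z)\mid\tau z+\omega u\le z/s\}$$

is a half-plane with the origin on its boundary, or the whole plane. Its probability is thus at least $\delta(\xi)$. By (3.3), the integral of $p$ over its section at height $z$ is at most $\frac12e^2P(s)e^{z/s}$. Integrate this over $z\le s$, and bound the part with $z>s$ by $H(x,s)$. Using (3.5), we obtain

$$\delta(\xi)\le H(x,s)+\frac{e^3}{2}sP(s)\le\frac{e^3}{2}\theta,$$

a contradiction. So $\tau\le0$ at every $x\ne0$, and $N_\theta$ is convex. □

**Remark:** (1) Moments of parallel sections were used by Berck [1] to prove the convexity of $L_p$-intersection bodies of symmetric bodies. Theorem 1 borrows that idea. It has to work without symmetry, and for an arbitrary $m$, because the optimal level moves with $x$.

(2) If $\xi$ is symmetric, the quasiconvexity of $h$ for every price follows from known results. The function $W(x)=1/\mathrm{Prob}\{|\xi'x|\le1\}$ is then convex [3, Remark 3.6]. For $s>0$ and $\theta<1/2$, the inequality $s+\lambda H(x,s)\le\theta\lambda$ reads
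$$sW(x/s)\le s/(1-2\theta+2s/\lambda),$$
which is a convex constraint on $(x,s)$. Example 1 shows that without symmetry a condition on the price is necessary.

## 4. Algorithm 1 for Subproblem $\mathrm P^\theta$

Here and in Section 6, $\bar c$ and $V$ are known, and independent samples of $c$ can be drawn. We count samples, real arithmetic operations, random directions and projections onto $S_0$. Each projection is a convex quadratic program with one additional ellipsoidal constraint.

After a linear change of variables and a scaling of the objective, we may take $V=I$ and $\lambda=1$. Fix $0<\varepsilon\le1/30$ and $\varepsilon\le\theta\le1/3$, and put

$$L=3\varepsilon^{-3/2},\qquad r=\frac\varepsilon L,\qquad\eta=\frac{\varepsilon r}{100nL^2},\qquad\gamma=\frac{\varepsilon}{5n^2L^2},\qquad K=\Big\lceil\frac1{\gamma\varepsilon}\Big\rceil.$$

Suppose that the empirical distribution of a sample of $\xi$ satisfies

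$$|\hat H(x,s)-H(x,s)|\le\eta\quad\text{for all }x,s.\tag{4.1}$$

Put $\psi(x)=\theta\max\{1,16|x|,N_\theta(x)\}$, and define $\hat\psi$ in the same way from $\hat N_\theta$. A value of $\hat\psi$ is obtained by sorting the sampled numbers $\xi'x$. The algorithm is a projected gradient method using the spherical gradient estimate of [5].

**[Algorithm 1]**

Step 0: Choose $x_0\in S_0$ and set $k\leftarrow0$.

Step 1: Draw $y$ uniformly from the unit sphere, and set
$$v_k\leftarrow\frac nr\{\hat\psi(x_k+ry)-\hat\psi(x_k)\}\,y.$$

Step 2: Let $x_{k+1}$ be the point of $S_0$ nearest to $x_k-\gamma(\bar c+v_k)$, and set $k\leftarrow k+1$. If $k<K$, return to Step 1.

Step 3: Output $\tilde x=(x_1+\dots+x_K)/K$.

**Theorem 3.** Under (4.1), the output satisfies $\mathrm E\,g_\theta(\tilde x)\le\min_{S_0}g_\theta+4\varepsilon$.

**Proof:** By Theorem 2 and (iii), the function $\max\{16|x|,N_\theta(x)\}$ is sublinear and at most $L|x|$. Hence $\psi$ is convex and $L$-Lipschitz.

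For $x\neq0$, (F2) gives $H(x,|x|/50)\ge1/e-1/50\ge\theta+\eta$. Property (iv) then gives $|N_\theta/\hat N_\theta-1|\le50L\eta\le1/2$. Therefore

$$|\hat\psi(x)-\psi(x)|\le100L^2\eta=\varepsilon r/n\qquad(|x|\le1).$$

Let $\psi_r(x)$ be the average of $\psi$ over the ball of radius $r$ about $x$. It is convex, and $\psi\le\psi_r\le\psi+\varepsilon$. By the divergence theorem, $\nabla\psi_r(x)=(n/r)\mathrm E[\psi(x+ry)y]$. It follows that

$$\big|\mathrm E[v_k\mid x_k]-\nabla\psi_r(x_k)\big|\le\varepsilon,\qquad|v_k|\le2nL.$$

Let $x^\theta$ solve $\mathrm P^\theta$. Since $S_0$ has diameter less than 1,

$$\psi(x_k)-\psi(x^\theta)\le\mathrm E[v_k\mid x_k]'(x_k-x^\theta)+2\varepsilon.$$

Put $D_k=|x_k-x^\theta|^2$ and $\Delta_k=|x_{k+1}-x_k|$. The optimality condition of the projection gives

$$(\bar c+v_k)'(x_{k+1}-x^\theta)\le(D_k-D_{k+1}-\Delta_k^2)/(2\gamma).$$

We also have $\psi(x_{k+1})\le\psi(x_k)+L\Delta_k$ and $v_k'(x_k-x_{k+1})\le2nL\Delta_k$. Combining these four inequalities,

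$$\mathrm E\,g_\theta(x_{k+1})-g_\theta(x^\theta)\le\mathrm E\Big[\frac{D_k-D_{k+1}}{2\gamma}+3nL\Delta_k-\frac{\Delta_k^2}{2\gamma}\Big]+2\varepsilon.$$

The terms in $\Delta_k$ sum to at most $9\gamma n^2L^2/2\le\varepsilon$. Averaged over $k$, the terms in $D_k$ contribute at most $1/(2\gamma K)\le\varepsilon$. The convexity of $g_\theta$ completes the proof. □

## 5. Properties of $\mathrm P'$

Adding the linear term $\bar c'x$ to $h$ may destroy quasiconvexity. Nevertheless, when expected costs are nonnegative, a local optimum with a small enough value is global.

**Theorem 4.** Suppose that $\bar c'x\ge0$ on $S$. If $x^*$ is a local minimizer of $\mathrm P'$ and
$$g(x^*)<2e^{-3}\delta(c)\lambda,$$
then $x^*$ is a global minimizer.

**Proof:** Since $g\ge0$ on $S$, we may assume that $\theta=g(x^*)/\lambda$ is positive. Define $h^c$ and $N^c_\theta$ by (2.1) and (3.1) with $c$ in place of $\xi$.

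Both $h^c(x)$ and $g(x)$ are minima of $f+\lambda\,\mathrm{Prob}\{c'x>f\}$, over $f\ge0$ and $f\ge\bar c'x$ respectively. Hence $h^c\le g$ on $S$. If $h^c(x)<\lambda/e$, then (F2) shows that the minimizing $f$ is at least $\bar c'x$, so that $h^c(x)=g(x)$.

Suppose that $y\in S$ and $g(y)<g(x^*)$. By (i), $N^c_\theta(y)<\lambda$ and $N^c_\theta(x^*)\le\lambda$. By Theorem 2(b), $N^c_\theta<\lambda$ on the segment $(x^*,y]$. On that segment we therefore have $g=h^c<\theta\lambda=g(x^*)$, which contradicts local minimality. □

For normal costs the best threshold can be found. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put

$$\Theta(q)=1-\Phi(q)+q\varphi(q),\qquad q_0=(\bar c'V^{-1}\bar c)^{1/4}.$$

The necessary condition of [8, Theorem 3] for $x^*$ and a level $\Phi(q^*)$ with $q^*>0$ is

$$x^*\text{ minimizes }\bar c'x+q^*\sigma(x)\text{ over }S,\qquad\sigma(x^*)=\lambda\varphi(q^*).\tag{5.1}$$

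**Theorem 5.** Let $c$ be normal, and suppose that $\bar c'x\ge0$ on $S$. If (5.1) holds and $g(x^*)<\lambda\Theta(q_0)$, then $x^*$ is globally optimal. For any $n\ge2$, $\bar c\ne0$ and $V$, no number larger than $\Theta(q_0)$ has this property for all such polyhedra $S$.

**Proof:** Take $V=I$, so that $|\bar c|=q_0^2$. Then $h$ is a nondecreasing function of $|x|$. When $|x|=\lambda\varphi(q)$ with $q\ge0$, its value is $\lambda\Theta(q)$. For $q>0$, its first two derivatives with respect to $|x|$ are $q$ and $-1/(q|x|)$.

At such a point, write a direction as $d=d_1x/|x|+d_\perp$ with $d_\perp'x=0$. The first two derivatives of $g$ along $d$ are

$$\Big(q+\frac{\bar c'x}{|x|}\Big)d_1+\bar c'd_\perp,\qquad\frac1{|x|}\Big(q|d_\perp|^2-\frac{d_1^2}{q}\Big).\tag{5.2}$$

Suppose that $\bar c'x\ge0$, $q>q_0$ and $d\ne0$. If the first derivative vanishes, then $q|d_1|\le q_0^2|d_\perp|$, and so the second derivative is positive.

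Now let $y\in S$ satisfy $g(y)<g(x^*)$. Since $h\le g$ on $S$, both points lie in the ball $|x|<\lambda\varphi(q_0)$, and so does the segment joining them. By (5.1), the derivative of $g$ at $x^*$ toward $y$ is nonnegative. By the preceding paragraph, $g$ initially increases strictly. It therefore has a positive maximum at an interior point of the segment, and this point is not the origin. There the first derivative vanishes and the second is positive, which is impossible.

For the last assertion, take $x\perp\bar c$ with $q$ slightly below $q_0$, and put $d_\perp=\bar c$ and $d_1=-q_0^4/q$. The first expression in (5.2) is zero and the second is negative. A small perturbation of $x$ and $d$ preserves this and makes $\bar c'x>0$. Let $S$ be a short segment through $x$ in direction $d$, with different values of $g$ at its ends. Both ends are local minimizers and satisfy (5.1), but only one is optimal. Their values can be made arbitrarily close to $\lambda\Theta(q_0)$. □

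The next theorem shows what happens when the level is fixed or the price is low.

**Theorem 6.** Consider instances in which the costs are independent, log-concave and of mean zero, and $1\le\sigma(x)\le2/\sqrt3$ on $S$.

(a) For each fixed rational $\alpha\in(0,1)$, it is NP-hard to approximate
$$\min\{f\mid\mathrm{Prob}\{c'x\le f\}\ge\alpha,\ x\in S\}$$
within additive error $(1-\alpha)^2/(25n^2)$.

(b) For $\lambda=1$, it is NP-hard to approximate the optimal value of P within additive error $1/(100n^2)$.

**Proof:** We use the familiar encoding of satisfiability as the maximization of a sum of squares. Take a formula with $k$ variables and three distinct variables in each clause. Put $n=2k+1$ and $\beta=(1-\alpha)/k$.

There is a coordinate $x_0$, and a coordinate $x_j$ for each literal $j$. Write $\bar j$ for the negation of $j$, and define $S$ by

$$x_0=1,\qquad x_j\ge0,\qquad x_j+x_{\bar j}=\beta,\qquad\sum_{j\in C}x_j\ge\beta\ \text{ for every clause }C.$$

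The choice $x_j=\beta/2$ is feasible. Let $1-c_0$ be exponential with mean 1, and let the other $c_j$ be uniform on $[-1,1]$, all independent. The stated bounds on $\sigma$ then hold.

Sums below run over the literals. We have $|\sum c_jx_j|\le1-\alpha$, and $\mathrm{Prob}\{c_0\le t\}=e^{t-1}$ for $t\le1$. Hence, for $f\le\alpha$,

$$\mathrm{Prob}\{c'x\le f\}=e^{f-1+D(x)},\qquad D(x)=\sum\log\frac{\sinh x_j}{x_j}\ge0.\tag{5.3}$$

The product formula for $\sinh$ gives $t^2/6-t^4/180\le\log(\sinh t/t)\le t^2/6$. If the formula is satisfiable, a satisfying assignment therefore gives

$$\max_SD\ge k\beta^2/6-\beta^2/180.$$

If it is not, take any $x\in S$ and declare true a literal of larger value in each complementary pair. Some clause is false, and it contains a literal with $\beta/3\le x_j\le\beta/2$. Then $\sum x_j^2\le k\beta^2-4\beta^2/9$, and so

$$\max_SD\le k\beta^2/6-2\beta^2/27.$$

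The two bounds differ by more than $\beta^2/15$.

By (5.3), the $\alpha$-quantile of $c'x$ is $1+\log\alpha-D(x)$, since this number is at most $\alpha$. The error allowed in (a) is at most $\beta^2/100$, which proves (a).

For (b), use the construction with $\alpha=1/2$. The density of $c'x$ is at most 1, so $s+H(x,s)$ is nondecreasing in $s$. Hence $g(x)=H(x,0)=1-e^{D(x)-1}$. The two cases are now separated by at least $\beta^2/(15e)$, which is more than twice the allowed error. □

## 6. Algorithm for $\mathrm P'$

We keep the normalization and the parameters of Section 4. By the uniform law of large numbers for halfspaces [15], a sample of size polynomial in $n$ and $1/\eta$ satisfies (4.1) with probability at least $0.9$.

**[Algorithm 2]**

Step 0: Draw such a sample and form $\hat H$.

Step 1: For each multiple $\theta$ of $\varepsilon$ in $(0,1/3]$, apply Algorithm 1 to $\mathrm P^\theta$.

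Step 2: Among the resulting points $x$ and all $s\ge0$, choose a pair minimizing $\bar c'x+s+\hat H(x,s)$.

Step 3: Output $x$, $f=\bar c'x+s$ and $\alpha=1-\hat H(x,s)-\eta$.

**Theorem 7.** Let $c$ have any log-concave density, and let $S_0\ne\emptyset$. Algorithm 2 uses a number of samples, operations and projections that is polynomial in $n$ and $1/\varepsilon$. With probability at least $2/3$, its output is feasible for P and satisfies, in the original units,

$$f-\lambda\alpha\le\min_{x\in S_0}\{g(x)-\lambda\}+22\varepsilon\lambda.$$

In particular, if P has an optimal solution with $\sigma(x)\le\lambda/16$, such an output is within $22\varepsilon\lambda$ of the optimum of P.

**Proof:** **(Complexity)** Algorithm 1 is called at most $1/\varepsilon$ times, and both $K$ and $1/\eta$ are polynomial in $n$ and $1/\varepsilon$. Step 2 is done by sorting.

**(Validity)** Suppose that (4.1) holds. The output is then feasible. Let $x^*$ minimize $g$ over $S_0$. By (iii), some $\theta$ in Step 1 satisfies $h(x^*)\le\theta\le h(x^*)+\varepsilon$. By (3.2), $\min_{S_0}g_\theta\le g(x^*)+\varepsilon$.

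Theorem 3 and Markov's inequality show that, with probability at least $0.8$, the point $\tilde x$ computed for this $\theta$ satisfies

$$g(\tilde x)\le g_\theta(\tilde x)\le g(x^*)+21\varepsilon.$$

Step 2 and (4.1) then give $f+1-\alpha\le g(\tilde x)+2\eta\le g(x^*)+22\varepsilon$. The overall probability is at least $0.9\times0.8>2/3$. □

For the instances of Theorem 6, $S_0=S$ as soon as $\lambda\ge19$. On this class, inverse polynomial accuracy is thus attainable at such prices, although it is NP-hard at every fixed level and at the price 1.

## 7. Examples

**Example 1.** Let $c$ consist of two independent exponential variables with mean 1, conditioned on $c_1+c_2\le3$. Its density is log-concave. The sum $Z=c_1+c_2$ has density $ze^{-z}/a$ on $[0,3]$, where $a=1-4e^{-3}$. Its first two moments are $(2-17e^{-3})/a$ and $(6-78e^{-3})/a$. Thus its mean is about $1.440$ and its standard deviation is about $0.7536$.

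Take $\lambda=5.3$ and $x_t=(1+t,1-t)'$. Then $7\sigma(x_t)<\lambda$ for small $t$, and $\bar c'x_t$ is constant. The best budget for $x_0$ is the root of $\lambda fe^{-f}=a$ between the mean and 3. For this $f$ and small $t\ne0$,

$$\mathrm{Prob}\{c'x_t\le f\}=\frac1a\Big(1-\frac{(1+t)e^{-f/(1+t)}-(1-t)e^{-f/(1-t)}}{2t}\Big).$$

Expansion in $t$ gives

$$\mathrm{Prob}\{c'x_t\le f\}=\mathrm{Prob}\{Z\le f\}+\frac{f^2(3-f)e^{-f}}{6a}\,t^2+O(t^4).$$

Hence $h(x_t)<h(x_0)$ for small $t$ of either sign, and $h$ is not quasiconvex near $x_0$. So 16 cannot be replaced by 7 in Theorem 2.

**Example 2.** The normal example of [8] has $\bar c=(3,1)'$, $V=I$, $\lambda=20000$ and

$$S=\{x\ge0\mid x_1+x_2\ge8/3,\ 3x_1+2x_2\ge6\}.$$

Here $q_0=10^{1/4}$ and $\lambda\Theta(q_0)>3600$. The point $(0,3)'$ minimizes $\bar c'x$ on $S$, so every solution of (5.1) has $|x^*|\le3$. Therefore

$$g(x^*)\le3\sqrt{10}+12+\lambda(1-\Phi(4))<23.$$

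By Theorem 5, every solution of (5.1) is optimal. The search in [8] may therefore stop at the first such solution, without examining the remaining bases.

## 8. Conclusion

A price on the probability level determines the density of the cost at an interior optimal budget, rather than the probability beyond it. Theorem 1 turns a small value of this density into convexity. For this reason, on $B$, the problem of [8] remains tractable for all log-concave densities, even though its fixed-level subproblems do not.

The best constant in Theorem 2(a) lies between 7 and 16, and we have not determined it. We also do not claim that $2e^{-3}$ is best possible in Theorems 2(b) and 4. Theorem 4 gives no information when $\delta(c)=0$, which is the case for cost vectors that are nonnegative with probability one; Theorems 2(a) and 7 do cover such costs. The polynomial in Theorem 7 has high degree, so a practical method would need a better treatment of the subproblems. Joint chance constraints and nonlinear rewards for $\alpha$ are not covered here.
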